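# The Complexity of Testing Properties of Distributions that are Closed under Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

A property of distributions is *closed under mapping* if it is preserved when an arbitrary function is applied to the samples. Examples include being $m$-grained, having bounded support size or entropy, and being exactly samplable from a given source. We determine the sample complexity of testing every such property, up to a constant factor and an arbitrarily small constant change in the proximity parameter. It is $\Theta(N/\log N)$, where $N$ is the smallest number of elements onto which every distribution can be mapped while keeping its distance from the property, up to the proximity parameter. Hence, for these properties, tolerant testing costs only a constant factor more than testing, and a single algorithm is optimal for all of them. Their quantum query complexity is $\Theta(\sqrt N)$, in the same sense.

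## 1 Introduction

Having bounded support size and being grained are two natural properties of distributions over $[n]$ that take $\Theta(n/\log n)$ samples to test. The known lower bounds are tailored to the property at hand. This paper shows that they have a common cause: both properties survive the merging of elements. This feature alone forces any tester to use about as many samples as are needed for learning the relevant part of the histogram.

### 1.1 The setting in brief

We work in the standard model of distribution testing (see [1] and [11, Chap. 11]). The total variation distance between distributions $P$ and $Q$ over $[n]$ is

$$\Delta(P,Q)=\frac12\sum_{i}|P(i)-Q(i)|=\sum_i\max(0,Q(i)-P(i)). \tag{1}$$

A *property* is a non-empty set $\Pi$ of distributions over $[n]$. We let $\delta_\Pi(Q)=\inf_{P\in\Pi}\Delta(P,Q)$. We call $Q$ *$\epsilon$-far* from $\Pi$ if $\delta_\Pi(Q)>\epsilon$, and *$\epsilon$-close* otherwise. Throughout, $\log x$ stands for $\max(1,\log_2x)$.

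**Definition 1** (testers): *An $\epsilon$-tester for $\Pi$ is a randomized algorithm that gets $s\ge1$ independent samples of an unknown distribution $Q$. It accepts with probability at least $2/3$ if $Q\in\Pi$, and with probability at most $1/3$ if $Q$ is $\epsilon$-far from $\Pi$.*

**Closure under mapping.** For $f:[n]\to[n]$, the *image* $f(P)$ is the distribution of $f(i)$ when $i\sim P$. Following Goldreich and Ron [13], we say that $\Pi$ is *closed under mapping* if it contains all images of its members. In that case $\delta_\Pi(f(Q))\le\delta_\Pi(Q)$ for all $f$ and $Q$, and in particular $\delta_\Pi$ is invariant under relabeling. The following properties are closed under mapping.

- Being *$m$-grained*, which means that all probabilities are multiples of $1/m$.
- Being an image of a fixed source, or majorizing a fixed distribution.
- Obeying an upper bound on the support size, on the Shannon or Rényi entropy, on the cost of the best prefix code, or on the expected number of coin tosses needed for exact sampling.

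### 1.2 Our results

The complexity of such a property is governed by one parameter, whose definition does not refer to sampling.

**Definition 2** (effective domain size): *Let $N_\epsilon(\Pi)$ be the least $N$ such that, for every distribution $Q$ over $[n]$, some $f:[n]\to[n]$ that takes at most $N$ values satisfies $\delta_\Pi(f(Q))\ge\delta_\Pi(Q)-\epsilon$.*

**Theorem 3** (main result): *For every $\eta\in(0,1)$ there is $C=\mathrm{poly}(1/\eta)$ such that the following holds for all $n$.*

1. *If $\Pi$ is closed under mapping and has an $\epsilon$-tester that uses $s$ samples, then $N_{\epsilon+\eta}(\Pi)\le C\cdot s\log s$.*
2. *There is an algorithm that, given $N$ and $C\cdot N/\log N$ samples of $Q$, outputs a distribution $\widehat Q$ with the following guarantee. With probability at least $2/3$,*
$$\delta_\Pi(Q)-\epsilon-\eta\ \le\ \delta_\Pi(\widehat Q)\ \le\ \delta_\Pi(Q)+\eta$$
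*holds simultaneously for all $\epsilon$ and all $\Pi$ that are closed under mapping and have $N_\epsilon(\Pi)\le N$.*

*Hence, for any constants $0<\eta<\epsilon$, the sample complexity of $\epsilon$-testing any property that is closed under mapping is*
$$\Omega\!\left(\frac{N_{\epsilon+\eta}}{\log N_{\epsilon+\eta}}\right)\quad\text{and}\quad O\!\left(\frac{N_{\epsilon-\eta}}{\log N_{\epsilon-\eta}}\right).$$

When Part 1 is plugged into Part 2, the logarithms cancel. Since the distance to a union is the infimum of the distances to its members, we obtain the following.

**Corollary 4** (testing implies tolerant testing): *Let $\Pi$ be closed under mapping and $\epsilon$-testable with $s$ samples. Then, for every $\delta\ge0$ and $\eta>0$, using $\mathrm{poly}(1/\eta)\cdot s$ samples one can distinguish distributions that are $\delta$-close to $\Pi$ from ones that are $(\delta+\epsilon+\eta)$-far from it. The same holds for the union of any number of such properties.*

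For general label-invariant properties, Chakraborty et al. [7] obtained a tolerant tester that uses $\widetilde O(s^2)$ samples. Uniformity shows that a nearly quadratic loss is unavoidable in that generality. The corollary also does not extend to pairs of distributions: equality is preserved under mapping, and can be tested with $O(n^{2/3})$ samples [8], but testing it tolerantly requires $\Omega(n/\log n)$ samples [18].

The effective domain size is often easy to estimate. Let $K_\epsilon(\Pi)$ be the least $K$ such that every member of $\Pi$ has mass at least $1-\epsilon$ on some $K$ elements. The following is proved in Appendix A.

**Corollary 5** (explicit bounds): *Let $\Pi$ be closed under mapping, and let $0<\eta<\epsilon<1-\eta$ be constants.*

1. *Suppose that $\Pi$ contains a distribution whose probabilities are all at most $1/m$, and that some distribution is $(\epsilon+\eta)$-far from $\Pi$. Then $\epsilon$-testing $\Pi$ requires $\Omega(m/\log m)$ samples. If $m=\Omega(n)$, the complexity is $\Theta(n/\log n)$.*
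2. *The complexity of $\epsilon$-testing $\Pi$ is $O(K_{\epsilon-\eta}/\log K_{\epsilon-\eta})$. If some distribution is $(1-\eta/3)$-far from $\Pi$, it is also $\Omega(K_{\epsilon+\eta}/\log K_{\epsilon+\eta})$.*

By Part 1, a property in this class that has even one well-spread member is either trivial or maximally hard among label-invariant properties. Part 2 gives, for example, the complexity of testing whether a distribution can be sampled exactly from a given source, for every source of support size at most $\eta n/4$.

The proof uses very little about the tester, and so it also applies to quantum testers. The model and the proof appear in Appendix B.

**Theorem 6** (quantum testers): *Theorem 3 holds for quantum algorithms, with $s\log s$ replaced by the square of the number of queries in Part 1, and with $C\sqrt N$ queries in Part 2. Hence, the quantum query complexity of $\epsilon$-testing any property that is closed under mapping is $\Omega(\sqrt{N_{\epsilon+\eta}})$ and $O(\sqrt{N_{\epsilon-\eta}})$.*

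**Relation to prior work.** For $m=\Theta(n)$, Goldreich and Ron [12] proved that testing $m$-grained distributions requires $\Omega(n^c)$ samples for every $c<1$. They conjectured a bound of $\Omega(n/\log n)$, which was proved by Canonne, Sen and Yang [6]. For support size, the corresponding bounds are due to Raskhodnikova et al. [16] and to Valiant and Valiant [18]. These lower bounds are special cases of Corollary 5. For support size, the dependence on $\epsilon$ is by now known precisely [9, 21], whereas our general bounds determine it only up to a polynomial.

The closest general result is P. Valiant's low-frequency blindness theorem [19]. It loses a factor of $2^{O(\sqrt{\log n})}$, and it perturbs the yes-instance, so it does not apply to non-tolerant testing. Our main lemma (Lemma 10) is a statement of the same type that has neither limitation.

In the quantum setting, Bun, Kothari and Thaler [5] proved $\widetilde\Omega(\sqrt n)$ lower bounds for specific problems, including image size. Their bounds hold even when the distribution is given by a short array, which we do not claim. Moment matching has recently been used for quantum lower bounds in [15, 20].

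## 2 Proof of Theorem 3

Lower bounds of this type are usually proved by designing yes-instances and no-instances with the same collision probabilities. Here we cannot design the yes-instances freely. All we may do is take a member of $\Pi$, whose weights are arbitrary reals, and merge some of its elements. Any rounding or normalization may take us out of $\Pi$.

We proceed in three steps.

1. We find one sequence of moments that can be realized on *every* sufficiently dense set of weights.
2. We merge elements adaptively, so that each new element has the prescribed moments conditioned on the past.
3. We compare the result to a distribution with independent weights, by a hybrid argument in the style of Lindeberg.

This yields Part 1 of the theorem. Part 2, which is easier, is proved last.

Fix $\eta\in(0,1)$, and let $\theta=\eta/21$ and $\rho=\theta\eta/3$. We prove both parts with $O(\eta)$ in place of $\eta$, which suffices.

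**Matching moments on an arbitrary dense set.** Markov's inequality for polynomials (see [17]) states that $\max_I|p'|\le\frac{2d^2}{|I|}\max_I|p|$ for every interval $I$ and every $p$ of degree at most $d$. We need an average-case version, under a measure that puts constant mass on the left endpoint.

**Claim 7** (an average-case Markov inequality): *Let $I=[w,B]$, let $d\ge1$, and let $L=2d^2/(B-w)$. There is a probability measure $\gamma$ with countable support in $I$ such that $\gamma(\{w\})\ge1/2$ and $\|p'\|\le2L\|p\|$ for every polynomial $p$ of degree less than $d$, where $\|p\|=\int|p|\,d\gamma$.*

**Proof:** Equip the polynomials of degree less than $d$ with the maximum norm on $I$. The unit ball of the dual space is the convex hull of the functionals $p\mapsto\pm p(y)$, for $y\in I$. For every $x\in I$, the functional $p\mapsto p'(x)$ has norm at most $L$. Hence, there is a finitely supported distribution $\kappa_x$ over $I$ such that
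$$|p'(x)|\le L\cdot \mathrm E_{y\sim\kappa_x}|p(y)|\quad\text{for all such }p.$$

Consider a random walk that starts at $w$, moves from each point $x$ according to $\kappa_x$, and halts with probability $1/2$ before each move. Let $\gamma$ be the distribution of its final position, and let $\gamma'$ be obtained from $\gamma$ by making one more move. Then $\gamma$ is the average of $\gamma'$ and the point mass at $w$. Thus $\gamma(\{w\})\ge1/2$ and $\gamma'\le2\gamma$, and so $\|p'\|\le L\int|p|\,d\gamma'\le2L\|p\|$. ■

As in [12], the existence of matching moments now follows from linear programming duality. Note that $\gamma$ does not depend on the set $S$ below.

**Lemma 8** (moment matching): *Let $w>0$ and $B\ge25d^2w/\theta$, and let $I$ and $\gamma$ be as in Claim 7. Let $S\subset I$ be a finite set such that every point of $I$ is within distance $w$ of $S$, and let $q\in[0,w]$. Then there is a non-negative measure $\sigma$ on $S$ such that, for every polynomial $p$ of degree less than $d$,*
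$$\int p\,d\sigma=(1-2\theta)\,p(q)+\theta\int p\,d\gamma. \tag{2}$$

**Proof:** By Farkas' lemma, it suffices to show that the right-hand side of Eq. (2) is non-negative whenever $p$ is non-negative on $S$. Fix such a $p$, and let $\omega(x)=\max_{|y-x|\le w}|p(y)-p(x)|$, where $y$ ranges over the reals. Taylor's formula gives $\omega(x)\le\sum_{r\ge1}w^r|p^{(r)}(x)|/r!$. Applying Claim 7 repeatedly, and using $2Lw=4d^2w/(B-w)\le\theta/6$, we get
$$\int\omega\,d\gamma\le(e^{2Lw}-1)\|p\|\le\frac\theta5\|p\|.$$

Every $x\in I$ is within distance $w$ of a point at which $p$ is non-negative, and so $p(x)\ge-\omega(x)$. This has two consequences. First,
$$\int p\,d\gamma\ \ge\ \|p\|-2\int\omega\,d\gamma\ \ge\ \frac45\|p\|.$$
Second, since $|q-w|\le w$ and $\gamma(\{w\})\ge1/2$,
$$p(q)\ \ge\ p(w)-\omega(w)\ \ge\ -2\omega(w)\ \ge\ -4\int\omega\,d\gamma\ \ge\ -\frac{4\theta}5\|p\|.$$
Together, these show that the right-hand side of Eq. (2) is non-negative. ■

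**What we use about the tester.** Let $A$ be a function from distributions over $[n]$ to $[0,1]$. Let $d\ge1$ and $0<B\le\rho^2/100$. We say that $A$ is *$(d,B)$-smooth* if the following holds for every distribution $D$ and all $i\ne j$ with $D(i)\ge\rho$. Letting $D_v$ be obtained from $D$ by moving mass $v$ from $i$ to $j$, there is a polynomial $p$ of degree at most $d$ such that
$$|A(D_v)-p(v)|\le v/50\quad\text{for all }v\in[0,B]. \tag{3}$$

**Claim 9** (sampling algorithms are smooth): *The acceptance probability of an algorithm that uses $s$ samples is $(d,B)$-smooth, for $d=\lceil\log_2(100s)\rceil$ and $B=\min\left(\frac{d}{11s},\frac{\rho^2}{100}\right)$.*

**Proof:** The value $A(D_v)$ is the integral of a $[0,1]$-valued function against the product of $s$ copies of $D_v$. Each differentiation with respect to $v$ replaces one of these copies by a fixed signed measure of $\ell_1$-norm 2. Hence, the $r^{\rm th}$ derivative is at most $(2s)^r$ in absolute value on $[0,B]$. The Taylor polynomial of degree $d$ at $0$ therefore has error at most
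$$\frac{(2sv)^{d+1}}{(d+1)!}\le2sv\left(\frac{2esB}{d}\right)^d\le2sv\cdot2^{-d}\le\frac v{50}.\qquad■$$

**Lemma 10** (main lemma): *Let $A$ be $(d,B)$-smooth, and let $w=\theta B/(25d^2)$. Let $P$ and $Q$ be distributions over $[n]$ such that $P(i)=Q(i)$ whenever $\max(P(i),Q(i))>w$. Then there are an image $P'$ of $P$ and a distribution $Q'$ such that $\Delta(Q,Q')\le\eta$ and $A(P')-A(Q')<0.3$.*

**Proof:** Let $\Lambda=\{i:\max(P(i),Q(i))\le w\}$ and $\mu=P(\Lambda)=Q(\Lambda)$. If $\mu\le\eta$, take $P'=Q'=P$. Otherwise, name the elements of $\Lambda$ as $0,1,\ldots,\ell$, and let $q_j=Q(j)$.

For a non-negative sequence $x=(x_1,\ldots,x_\ell)$ whose sum is at most $\mu$, let $D[x]$ be the distribution that assigns $x_j$ to each $j\in[\ell]$, assigns $\mu-\sum_jx_j$ to $0$, and agrees with $P$ outside $\Lambda$. Let $I$ and $\gamma$ be as in Lemma 8. We define two random sequences, $X$ and $Y$, which are independent of each other and have entries in $[0,B]$.

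*The sequence $X$.* Its entries are independent. The distribution of $X_j$ is the sum of three parts: mass $1-2\theta$ at $q_j$, mass $\theta q_j\gamma(\{y\})/y$ at each $y\in I$, and the remaining mass at $0$. This is well defined, since $q_j/y\le1$. For $1\le r\le d$,
$$\mathrm E[X_j^r]=q_j\left((1-2\theta)\,q_j^{r-1}+\theta\int y^{r-1}d\gamma(y)\right).$$
In particular,
$$\sum_j\mathrm E[X_j]\le(1-\theta)\mu\le\mu-3\rho. \tag{4}$$

*The sequence $Y$.* Form a queue that holds the elements of $\Lambda$, with their weights under $P$, followed by infinitely many dummy elements of weight $w$. For $j=1,\ldots,\ell$, do the following.

1. Let $S$ be the set of numbers in $I$ that are total weights of prefixes of the current queue. All weights are at most $w$, so $S$ meets every closed subinterval of $I$ of length $w$. Let $\sigma$ be the measure that Lemma 8 provides for $S$ and $q_j$. Its total mass is $1-\theta$.
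2. For each $y\in S$, set $Y_j=y$ with probability $q_j\sigma(\{y\})/y$. With the remaining probability, set $Y_j=0$.
3. Remove from the queue its shortest prefix of weight $Y_j$, and call this prefix the $j^{\rm th}$ *bundle*.

The state of the queue at step $j$ is determined by $Y_1,\ldots,Y_{j-1}$. Applying Eq. (2) to $p(y)=y^{r-1}$, we get
$$\mathrm E[Y_j^r\mid Y_1,\ldots,Y_{j-1}]=\mathrm E[X_j^r]\quad\text{for all }1\le r\le d. \tag{5}$$

*Good outcomes.* Call a sum *typical* if it is within $\rho$ of its expectation. Call the outcome $(X,Y)$ *good* if all prefix sums of $Y$ and all suffix sums of $X$ are typical, and in addition $\sum_{j:X_j\ne q_j}q_j\le20\theta$.

By Eq. (5), the centered prefix sums of $Y$ form a martingale, whose final variance is at most $\sum_j\mathrm E[Y_j^2]\le B$. By the Kolmogorov–Doob inequality, they are all typical except with probability $B/\rho^2\le0.01$. The same holds for the suffix sums of $X$. The last condition fails with probability at most $0.1$, because the sum in it has expectation at most $2\theta$. Hence, the outcome is good with probability at least $0.88$.

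In a good outcome, Eq. (4) implies that both $\sum_jX_j$ and $\sum_jY_j$ are smaller than $\mu$. In particular, no bundle contains a dummy element. Thus $D[Y]$ is the image of $P$ under the function that maps the $j^{\rm th}$ bundle to $j$, maps the rest of $\Lambda$ to $0$, and fixes all other elements. Also, Eq. (1) gives $\Delta(Q,D[X])\le Q(0)+20\theta\le\eta$. It remains to find a good outcome in which $A(D[Y])-A(D[X])<0.3$.

*The hybrid argument.* Let $H_j=D[Y_1,\ldots,Y_j,X_{j+1},\ldots,X_\ell]$, whenever this is defined. For $j\in[\ell]$, let $\mathcal E_j$ be the event that $Y_1+\cdots+Y_t$ is typical for all $t<j$, and that $X_t+\cdots+X_\ell$ is typical for all $t>j$.

Fix values of $Y_1,\ldots,Y_{j-1},X_{j+1},\ldots,X_\ell$ for which $\mathcal E_j$ holds. By Eq. (4), the distribution
$$D=D[Y_1,\ldots,Y_{j-1},0,X_{j+1},\ldots,X_\ell]$$
is defined and satisfies $D(0)\ge\rho$. Moving mass $Y_j$ (resp., $X_j$) from $0$ to $j$ turns $D$ into $H_j$ (resp., $H_{j-1}$), so both hybrids are defined. Let $p$ be the polynomial of Eq. (3). By Eq. (5) and independence, $p(Y_j)$ and $p(X_j)$ have the same conditional expectation. Hence, the conditional expectation of $A(H_j)-A(H_{j-1})$ is at most $2\mathrm E[X_j]/50$. It follows that
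$$Z=\sum_{j:\ \mathcal E_j\text{ holds}}\big(A(H_j)-A(H_{j-1})\big)$$
satisfies $\mathrm E[Z]\le0.04$.

The set of $j$'s for which $\mathcal E_j$ holds is the intersection of a prefix and a suffix of $[\ell]$. So the sum telescopes, and $Z\ge-1$ always. In a good outcome all the events hold, and $Z=A(D[Y])-A(D[X])$. If this difference were at least $0.3$ in every good outcome, we would have $\mathrm E[Z]\ge0.88\cdot0.3-0.12>0.04$, a contradiction. ■

**Bounding the effective domain size.** We use the following *$u$-coarsening* of a distribution $Q$. Each element of weight greater than $u$ forms a part by itself. The other elements are grouped greedily into parts called *blocks*, each of weight at most $2u$, such that all blocks but at most one have weight greater than $u$. There are at most $1+1/u$ parts. The coarsening maps every element to a fixed representative inside its own part.

**Lemma 11** (smooth testers imply a small effective domain): *Let $\Pi$ be closed under mapping. Suppose that a $(d,B)$-smooth function $A$ is at least $0.65$ on $\Pi$, and at most $0.35$ on every distribution that is $\epsilon$-far from $\Pi$. Then*
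$$N_{\epsilon+3\eta}(\Pi)\le1+\frac{525}{\eta^2}\cdot\frac{d^2}B.$$

**Proof:** Let $w$ be as in Lemma 10, and let $u=\eta w$, so that the claimed bound equals $1+1/u$. Let $Q$ be any distribution, and let $f$ be its $u$-coarsening. It suffices to show that
$$\delta_\Pi(Q)\le\Delta(P,f(Q))+\epsilon+3\eta\quad\text{for every }P\in\Pi.$$
Since $f\circ f=f$, replacing $P$ by $f(P)$ does not increase $\Delta(P,f(Q))$. So we may assume that $P$ is supported on the representatives.

Define $R$ from $P$ as follows. For each block $b$ with $P(b)\le w$ and $Q(b)>0$, spread the mass $P(b)$ over $b$ in proportion to $Q$. Leave $P$ unchanged elsewhere.

We bound $\Delta(R,Q)$ using Eq. (1). There are fewer than $1/w$ blocks with $P(b)>w$, and they contribute at most $2u/w=2\eta$ in total. Every other part $b$ contributes $\max(0,Q(b)-P(b))$. Hence,
$$\Delta(R,Q)\le\Delta(P,f(Q))+2\eta.$$

The distributions $P$ and $R$ differ only on elements where both are at most $w$. Lemma 10 thus yields an image $P'$ of $P$, and a distribution $R'$ with $\Delta(R,R')\le\eta$, such that $A(R')>A(P')-0.3$. Since $P'\in\Pi$, we get $A(R')>0.35$, and so $\delta_\Pi(R')\le\epsilon$. The triangle inequality completes the proof. ■

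The parameters of Claim 9 satisfy $d^2/B=\max(11sd,\,100d^2/\rho^2)=O(\eta^{-4}s\log s)$. Part 1 of Theorem 3 follows.

**The algorithm.** We reduce Part 2 to the following result of Valiant and Valiant [18] (see also [14]).

**Lemma 12** (learning up to relabeling [18, 14]): *Given $\mathrm{poly}(1/\eta)\cdot M/\log M$ samples of a distribution $D$ over $[M]$, one can output a distribution over $[M]$ that, with probability at least $0.9$, is within distance $\eta$ of some relabeling of $D$.*

Let $M=\lceil N/\eta^3\rceil$. If $M\ge n$, we apply Lemma 12 to $Q$ itself, and are done. Otherwise, we select a uniformly random function $h:[n]\to[M]$, and obtain $\widehat Q$ by applying Lemma 12 to $h(Q)$.

**Claim 13** (a random hash dominates all small images): *With probability at least $0.9$ over $h$, for every $f$ that takes at most $N$ values there is a function $g$ such that $\Delta(g(h(Q)),f(Q))\le24\eta$.*

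**Proof:** Call $i$ *heavy* if $Q(i)>\eta^2/N$, and *light* otherwise. Let $W$ be the total weight of the elements that share their $h$-value with a heavy element other than themselves. Let $m_b$ be the total weight of the light elements in $h^{-1}(b)$, and let $V=\sum_bm_b^2$. Then
$$\mathrm E[W]\le\frac{N}{\eta^2M}\le\eta\qquad\text{and}\qquad \mathrm E[V]\le\frac{\eta^2}N+\frac1M\le\frac{2\eta^2}N.$$
So, with probability at least $0.9$, we have $W\le20\eta$ and $V\le40\eta^2/N$. Fix such an $h$, and any $f$ that takes at most $N$ values.

Let $\pi$ be the distribution of $f(i)$, for $i\sim Q$ conditioned on being light. (If the light elements have no mass, let $\pi$ be any distribution on the values of $f$.) Draw $g_0(b)\sim\pi$ independently for each $b\in[M]$. Define $\phi(i)=f(i)$ for heavy $i$, and $\phi(i)=g_0(h(i))$ for light $i$.

For each $y$, the difference $\phi(Q)(y)-f(Q)(y)$ has mean zero and variance at most $\pi(y)V$. Hence, for some choice of $g_0$,
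$$\Delta(\phi(Q),f(Q))\le\frac12\sum_y\sqrt{\pi(y)V}\le\frac12\sqrt{NV}\le4\eta.$$
If $h^{-1}(b)$ contains a heavy element, let $g(b)=f(i)$ for one such element $i$. Otherwise, let $g(b)=g_0(b)$. Then $g\circ h$ and $\phi$ differ on a set of weight at most $W$. ■

Suppose that the events of Lemma 12 and Claim 13 both occur, which happens with probability at least $0.8$. Let $\Pi$ be closed under mapping with $N_\epsilon(\Pi)\le N$. Take $f$ as in Definition 2, and $g$ as in Claim 13. Then
$$\delta_\Pi(Q)\ \ge\ \delta_\Pi(h(Q))\ \ge\ \delta_\Pi(g(h(Q)))\ \ge\ \delta_\Pi(f(Q))-24\eta\ \ge\ \delta_\Pi(Q)-\epsilon-24\eta.$$
Since $|\delta_\Pi(\widehat Q)-\delta_\Pi(h(Q))|\le\eta$, Part 2 follows. This completes the proof of Theorem 3.

**Digest.** An algorithm that takes $s$ samples senses weights of size $O(d/s)$ only through their first $d\approx\log s$ moments. On an interval of this length, polynomials of degree $d$ cannot resolve distances that are $d^2$ times smaller. Hence, weights that are sufficiently small compared to $1/(s\log s)$ can be merged so as to imitate, up to a small perturbation, any other weights of that size. This use of the factor $d^2$, and the reweighting by $1/y$, follow the support size lower bound of Wu and Yang [22].

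The merged weights may be $\Theta(\log^2s)$ times larger than the threshold $w$. Some growth is necessary, in light of the upper bound for bounded weights in [12, Footnote 3]. We leave open the optimal dependence of $C$ on $\eta$.

## Appendix A: Deriving Corollary 5

**Proposition 14** (estimating the effective domain size): *Let $\Pi$ be closed under mapping, and let $\epsilon,\eta\in(0,1)$.*

1. *Suppose that some $P\in\Pi$ has mass at least $\alpha$ on elements of weight at most $1/m$, and that some $Q$ satisfies $\delta_\Pi(Q)\ge1-\alpha+\epsilon+2\eta$. Then $N_{\epsilon+\eta}(\Pi)\ge\eta m$.*
2. *$N_{\epsilon+2\eta}(\Pi)\le1+K_\epsilon(\Pi)/\eta$.*

**Proof:** For Part 1, let $N=N_{\epsilon+\eta}(\Pi)$, and let $D$ be the image of $Q$ that Definition 2 provides. View each $y$ in the support of $D$ as a bin of capacity $D(y)$. Pack the elements of $P$ that have weight at most $1/m$ into these bins, for as long as possible. Either all of them are packed, or every bin is within $1/m$ of being full. Mapping the remaining elements arbitrarily, we obtain an image of $P$ at distance at most $\max(1-\alpha,N/m)$ from $D$. Since $\delta_\Pi(D)\ge1-\alpha+\eta$, it follows that $N/m\ge\eta$.

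For Part 2, let $K=K_\epsilon(\Pi)$, let $Q$ be any distribution, and let $f$ be its $(\eta/K)$-coarsening. Then $f(Q)(i)\le Q(i)+2\eta/K$ for all $i$. Every $P\in\Pi$ has mass at most $\epsilon$ outside some $K$ elements, and so
$$1-\Delta(P,f(Q))=\sum_i\min(P(i),f(Q)(i))\le\epsilon+2\eta+\sum_i\min(P(i),Q(i)).$$
The last sum equals $1-\Delta(P,Q)$. Hence, $\delta_\Pi(f(Q))\ge\delta_\Pi(Q)-\epsilon-2\eta$. ■

Corollary 5 follows by combining Theorem 3 with the following three instances of the proposition.

- For Part 1 of the corollary, take $\alpha=1$ and slack $\eta/2$. This gives $N_{\epsilon+\eta/2}\ge\eta m/2$. For the upper bound, note that the effective domain size is always at most $n$.
- For the upper bound in Part 2, take $\epsilon-\eta$ in place of $\epsilon$, and slack $\eta/4$. This gives $N_{\epsilon-\eta/2}\le1+4K_{\epsilon-\eta}/\eta$.
- For the lower bound in Part 2, let $m=K_{\epsilon+\eta}$. Some $P\in\Pi$ has mass greater than $\epsilon+\eta$ outside its $m-1$ heaviest elements, and each of these remaining elements has weight at most $1/m$. Taking $\alpha=\epsilon+\eta$ and slack $\eta/3$ gives $N_{\epsilon+\eta/3}\ge\eta m/3$.

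## Appendix B: Proof of Theorem 6

We use the purified access model (see [10]). A *sampler* for $P$ is a unitary $U$ such that $U|0\rangle=\sum_i\sqrt{P(i)}\,|i\rangle|\varphi_i\rangle$, where the $|\varphi_i\rangle$ are arbitrary unit vectors in an auxiliary space of any finite dimension. A query applies $U$ or $U^{-1}$, possibly controlled. An algorithm must be correct for every sampler.

**The lower bound.** Consider an $\epsilon$-tester that makes $t\ge1$ queries. For $x\in[n]^J$, let $U_x$ prepare the uniform superposition over $r\in[J]$, and then add $x_r$ (modulo $n$) to the output register. This is a sampler for the empirical distribution $P_x$ of $x$. Let $A(P)$ be the probability that the tester accepts $U_x$, when the entries of $x$ are drawn independently from $P$.

For fixed $x$, the acceptance probability is a polynomial of degree at most $2t$ in the indicators of the events $x_r=i$ (see [2]). Taking expectations, $A$ is a polynomial of degree at most $2t$ in $P(1),\ldots,P(n)$.

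Composing $U_x$ with a rotation in one plane yields a sampler for $P$ whose operator distance from $U_x$ is
$$\big\|\sqrt P-\sqrt{P_x}\big\|_2\le\sqrt{2\Delta(P,P_x)}.$$
This changes the acceptance probability by at most $2t$ times that distance. Since $\mathrm E[\Delta(P,P_x)]\le\sqrt{n/J}$, we may fix $J$ so large that $A\ge0.65$ on $\Pi$, and $A\le0.35$ on all distributions that are $\epsilon$-far from $\Pi$.

It remains to show that $A$ is smooth. The function $v\mapsto A(D_v)$ is a polynomial of degree at most $2t$ that is bounded by 1 on $[0,\rho]$. By V. Markov's inequality for higher derivatives (see [17]), its $r^{\rm th}$ derivative is bounded on this interval by
$$\frac{\lambda^r}{1\cdot3\cdots(2r-1)}\le\frac{\lambda^r}{r!},\qquad\text{where }\lambda=\frac{8t^2}{\rho}.$$
Let $d=\lceil\log_2(50\lambda)\rceil$ and $B=\min\left(\frac{d^2}{15\lambda},\frac{\rho^2}{100}\right)$. For $v\in[0,B]$, the Taylor polynomial of degree $d$ has error at most
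$$\frac{(\lambda v)^{d+1}}{((d+1)!)^2}\le\lambda v\left(\frac{e^2\lambda B}{d^2}\right)^d\le\lambda v\cdot2^{-d}\le\frac v{50}.$$
Thus $A$ is $(d,B)$-smooth, with $d^2/B\le\mathrm{poly}(1/\eta)\cdot t^2$. Lemma 11 now gives the lower bound.

**The upper bound.** A sampler for $Q$ yields one for $h(Q)$. So it suffices to prove Lemma 12 with $\mathrm{poly}(1/\eta)\cdot\sqrt M$ queries and error $O(\eta)$, assuming $\eta\le1/2$. As in [4], we draw elements and estimate their probabilities. Given $i$, $z$ and $\beta$, amplitude estimation [3] uses $O(\log(1/\beta)/(\eta\sqrt z))$ queries and returns $\hat p$ such that, with probability at least $1-\beta$,
$$|\hat p-D(i)|\le\frac\eta3\max(D(i),z).$$

Let $F(z)=|\{i:D(i)>z\}|$ be the *counting function* of $D$, and note that $\int_0^\infty F=1$. The $L_1$-distance between the counting functions of two distributions equals the $\ell_1$-distance between their sorted probability vectors. Hence, it suffices to find $\widehat F$ with $\int|\widehat F-F|=O(\eta)$, and to output the distribution over $[M]$ whose counting function is closest to $\widehat F$.

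Let $z_j=(1+\eta)^j\eta/M$ and $\beta_j=\eta/(j+1)^2$. For each $j\ge0$ with $z_j<1$, define a random variable $T_j$ as follows. Draw $i\sim D$, and obtain $\hat p$ using the parameters $z_j$ and $\beta_j$. Set $T_j=1/\hat p$ if $\hat p>z_j$, and $T_j=0$ otherwise.

Always $0\le T_j\le1/z_j$. When the estimate is accurate, $T_j$ is non-zero if $D(i)>(1+\eta)z_j$, and is zero if $D(i)\le(1-\eta)z_j$. Moreover, a non-zero value then lies in $(1\pm\eta)/D(i)$. Therefore,
$$(1-\eta)F((1+\eta)z_j)-\frac{\beta_j}{z_j}\ \le\ \mathrm E[T_j]\ \le\ (1+\eta)F((1-\eta)z_j)+\frac{\beta_j}{z_j}.$$

On $[z_j,z_{j+1})$, let $\widehat F$ be the average of $\lceil10/\beta_j^3\rceil$ independent copies of $T_j$. Let $\widehat F=0$ elsewhere. By Chebyshev's inequality, with probability at least $1-\sum_j\beta_j/10\ge0.9$, the $j^{\rm th}$ average is within $\beta_j/z_j$ of its expectation for every $j$. In that case, for $z\in[z_j,z_{j+1})$,
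$$|\widehat F(z)-F(z)|\le(1+\eta)F((1-\eta)^2z)-(1-\eta)F((1+\eta)z)+\frac{2\beta_j}{z_j}.$$
The interval $[0,z_0)$ contributes at most $Mz_0=\eta$ to the error, and $F$ vanishes on $[1,\infty)$. So
$$\int|\widehat F-F|\le\eta+\frac{1+\eta}{(1-\eta)^2}-\frac{1-\eta}{1+\eta}+2\eta\sum_j\beta_j=O(\eta).$$
The total number of queries is at most
$$\mathrm{poly}(1/\eta)\cdot\sqrt M\cdot\sum_{j\ge0}(j+1)^7(1+\eta)^{-j/2}=\mathrm{poly}(1/\eta)\cdot\sqrt M.\qquad■$$
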